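\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lecx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Attainable variance functions of warping processes\\ with applications to copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

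\begin{abstract}
Phase variability in functional data is modelled by warping processes, which are random increasing homeomorphisms of $[0,1]$. We ask which functions $v$ can be the pointwise variance of a warping process with a given pointwise mean $\varphi$. We introduce an explicit index $\kappa(\varphi,v)$ and prove that such a process exists if $\kappa<1$, and only if $\kappa\le2$. Both constants are optimal. The possible shapes of a variance function are therefore characterized exactly, by a convex order inequality. Any variance obtained with jumps is also obtained with continuous paths after an arbitrarily small proportional reduction, and with smooth paths for smooth nondegenerate targets. We complement the index by an exact variational criterion, and we extend the main theorem to the $k$th moment of a random distribution function, with optimal constants $1$ and $k$. As an application, we describe the diagonal sections of Markov products $C^{\mathsf T}*C$ of copulas up to a sharp factor two.
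\end{abstract}

\tableofcontents

\section{Introduction}

Curves recorded on different subjects, or in different years, often display the same features at different times. Functional data analysis describes this phenomenon by composing each curve with a random change of time \cite{marron}. The changes of time are usually taken in
\[
\Gamma=\{\gamma:[0,1]\to[0,1] \mid \gamma \text{ is an increasing homeomorphism}\},
\]
and a random element of $\Gamma$ is called a warping process.

Laws on $\Gamma$ serve as priors for registration and as generators for resampling. Two families are due to Bharath and Kurtek \cite{BK} and to Ma, Zhou and Wu \cite{MZW}. Le M\'ehaut\'e, Coeurjolly and Descary \cite{LCD} proposed a third, and assessed all three against two requirements: (C1) the mean $\E[w(t)]$ equals a target $\varphi(t)$; (C2) the variance $\Var[w(t)]$ is under the control of the user. They proved that the two constructions based on Dirichlet weights meet these requirements asymptotically, with limiting variance $\varphi(1-\varphi)/(1+\theta)$. The level of the variance is adjusted through $\theta$, but its shape is dictated by the mean. This raises the question of how far (C2) can be satisfied by any method.
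\begin{quote}
\emph{Given $\varphi\in\Gamma$, for which functions $v$ is there a warping process $w$ such that $\E[w(t)]=\varphi(t)$ and $\Var[w(t)]=v(t)$ for all $t\in[0,1]$?}
\end{quote}
At a single point, one only finds the bounds $0\le v\le\varphi(1-\varphi)$. The difficulty is that monotonicity of the paths ties together the values of $v$ at different points.

When jumps are allowed, the question also arises in two other areas. In Bayesian nonparametrics, neutral to the right priors can be fitted to a mean and a variance function under monotonicity conditions on these functions \cite{WM,WDLS}, which gives a sufficient condition. In copula theory, for $\varphi=\id$, the functions $t^2+v(t)$ are the diagonal sections of the Markov products $C^{\mathsf T}*C$ studied by Fuchs \cite{fuchs}. The closest result known to us is due to Drnov\v sek, Kokol Bukov\v sek and Stopar \cite{DKS}, who found the exact upper and lower bounds on such a diagonal when its value at one point is given. There are also general dual descriptions of the covariances of random fields with constrained values \cite{EL}, but the inequalities involved are NP-hard to evaluate in general.

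Our main result treats the whole function $v$. We define an index $\kappa(\varphi,v)$ by comparing the increment of $v$ over a set with the probability that one point falls in this set and a later point falls outside it. A warping process with moments $(\varphi,v)$ exists if $\kappa<1$, and only if $\kappa\le2$, and neither constant can be improved (Theorem~\ref{thm:main}). Consequently, $v/(1+\theta)$ is attainable for large $\theta$ if and only if $\kappa$ is finite. Constraints involving a bounded number of points, such as those of \cite{DKS}, cannot give a result of this kind, even up to a constant factor.

Three further theorems complete the picture. First, apart from the critical level, continuity and smoothness of the paths cost nothing (Theorem~\ref{thm:reg}). Second, the critical level is determined exactly by a family of inequalities, each of which is evaluated in $O(n^3)$ operations on a grid with $n$ cells (Theorem~\ref{thm:exact}). Third, the main theorem extends to the $k$th moment of a random distribution function, with optimal constants $1$ and $k$ (Theorem~\ref{thm:k}).

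Several ingredients are classical. The condition $\kappa\le1$ is a continuous form of the condition of Landau and Moon on the scores of a tournament \cite{landau,moon,AK}. Our necessity argument adapts the easy half of Border's theorem on auctions \cite{border,HR}. The elementary move of our construction is that of pivotal sampling \cite{DT}, a randomized relative of the mass shifting of Motzkin and Straus \cite{MS}. For higher moments we use a coupling in the style of Donnelly and Kurtz \cite{DK}.

Section~\ref{sec:constr} introduces the index and two constructions, and Section~\ref{sec:prop} states the results. Examples and the application to copulas are given in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}. The proofs are collected in Appendices~\ref{app:aux}--\ref{app:k}.

\section{Warping process construction}\label{sec:constr}

Throughout, $\varphi\in\Gamma$, $U$ is uniform on $(0,1)$, $\llbracket1,n\rrbracket=\{1,\dots,n\}$, and $|A|$ is the Lebesgue measure of a subset $A$ of $[0,1]$. A \emph{random distribution function} is the distribution function of a random probability measure on $[0,1]$. Warping processes are particular cases. A \emph{profile} is any function $v:[0,1]\to\R$ with $v(0)=v(1)=0$. We say that $w$ \emph{realizes} $(\varphi,v)$ if $\E[w(t)]=\varphi(t)$ and $\Var[w(t)]=v(t)$ for every $t\in[0,1]$. We always write
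\[
V=v\circ\varphi^{-1},
\]
so that $w$ realizes $(\varphi,v)$ if and only if $w\circ\varphi^{-1}$ realizes $(\id,V)$. A \emph{grid} is a sequence $0=t_0<\dots<t_n=1$. Its cells are the intervals $(t_{i-1},t_i]$, and we set
\[
p_i=\varphi(t_i)-\varphi(t_{i-1}),\qquad d_i=v(t_i)-v(t_{i-1}).
\]

\subsection{The cut index}

An \emph{elementary set} is a finite union $A=\bigcup_{i=1}^m(a_i,b_i]$ with $0\le a_1\le b_1\le\dots\le a_m\le b_m\le1$. For a function $f$ on $[0,1]$, let $f[A]=\sum_i(f(b_i)-f(a_i))$. Let $T_1,T_2,\dots$ be independent with distribution function $\varphi$. With $a_{m+1}=1$, we define
\[
I(A)=\P(T_1\in A,\ T_2\notin A,\ T_1<T_2)
=\sum_{1\le i\le j\le m}\bigl(\varphi(b_i)-\varphi(a_i)\bigr)\bigl(\varphi(a_{j+1})-\varphi(b_j)\bigr).
\]

\begin{definition}
The \emph{cut index} $\kappa(\varphi,v)$ of a profile $v$ is the smallest $c\ge0$ such that
\[
v[A]\le c\,I(A)\qquad\text{for every elementary set }A.
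\]
If there is no such $c$, then $\kappa(\varphi,v)=\infty$.
\end{definition}

The index is positively homogeneous in $v$, and $\kappa(\varphi,v)=\kappa(\id,V)$. When it is finite, the sets $(t,1]$ and $(0,t]$ give $0\le v\le\kappa\,\varphi(1-\varphi)$.

\subsection{Pairwise merging of increments (Pivotal Algorithm)}

Let $x$ be a probability vector and let $i<j$. A \emph{duel} between $i$ and $j$ replaces $(x_i,x_j)$ by $(x_i+x_j,0)$ with probability $x_i/(x_i+x_j)$, and by $(0,x_i+x_j)$ otherwise. It does nothing if $x_i+x_j=0$. A duel preserves the mean of the vector, cancels the product $x_ix_j$, and preserves the mean of every other product of two distinct coordinates. The covariances of the increments of a path can therefore be set one pair at a time.

\medskip
\noindent\fbox{\begin{minipage}{.97\textwidth}
\textbf{Pivotal Algorithm.} The inputs are $\varphi$, a profile $v$, a grid, and a number $c\in(0,1)$ with $\kappa(\varphi,v)\le c$.
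\begin{enumerate}
\item \textit{Duel probabilities.} Find numbers $\gamma_{ij}\in[0,1]$, $i<j$, such that
\begin{equation}\label{eq:flow}
\sum_{j>i}\gamma_{ij}p_ip_j-\sum_{j<i}\gamma_{ji}p_jp_i=\frac{d_i}{c},\qquad i\in\llbracket1,n\rrbracket.
\end{equation}
This is a network flow problem, solved once for all paths.
\item \textit{Duels.} Start from $(p_1,\dots,p_n)$ and visit each pair $i<j$ once, in a fixed order. With probability $\gamma_{ij}$, independently of the past, hold a duel between $i$ and $j$. Call the final vector $X$.
\item \textit{Interpolation.} Let $Y_i=(1-\sqrt c)p_i+\sqrt c\,X_i$. For $t\in[t_{i-1},t_i]$, return
\[
w_n(t)=Y_1+\dots+Y_{i-1}+Y_i\,\frac{\varphi(t)-\varphi(t_{i-1})}{p_i}.
\]
\end{enumerate}
\end{minipage}}

\subsection{Removal of jumps (quantile construction)}\label{sec:quantile}

As the grid is refined, the paths above develop jumps. The next construction removes them and keeps exact control of both moments. A random contraction towards the mean first fills the gaps in the supports of the marginal laws. The usual quantile coupling of these laws then has continuous paths.

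\medskip
\noindent\fbox{\begin{minipage}{.97\textwidth}
\textbf{Quantile construction.} The inputs are $\lambda\in(0,1)$ and the law of a random distribution function $w$ with mean $\varphi$.
\begin{enumerate}
\item \textit{Random contraction.} Fix $b\in(\sqrt\lambda,1)$. Let $\Lambda$ be independent of $w$, with density $h(x)\propto e^{\tau x}$ on $[0,b]$, where $\tau\in\R$ is chosen so that $\E[\Lambda^2]=\lambda$. Set
\[
R(t)=\varphi(t)+\Lambda\,(w(t)-\varphi(t)).
\]
\item \textit{Quantile coupling.} Let $Q(t,\cdot)$ be the quantile function of $R(t)$. Return the path $t\mapsto Q(t,U)$.
\end{enumerate}
\end{minipage}}

\section{Properties of attainable variance functions}\label{sec:prop}

We begin with the main result. We say that $w$ has \emph{negatively correlated increments} if $\Cov[w[A],w[A']]\le0$ for all disjoint intervals $A=(a,b]$ and $A'=(a',b']$.

\begin{theorem}\label{thm:main}
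Let $\varphi\in\Gamma$ and let $v$ be a profile.
\begin{enumerate}
\item[(i)] If $\kappa(\varphi,v)<1$, then $(\varphi,v)$ is realized by a warping process.
\item[(ii)] If $(\varphi,v)$ is realized by a warping process, or by any random distribution function, then $\kappa(\varphi,v)\le2$.
\item[(iii)] The pair $(\varphi,v)$ is realized by a random distribution function with negatively correlated increments if and only if $\kappa(\varphi,v)\le1$.
\item[(iv)] The constants in (i) and (ii) are optimal for every $\varphi$. Some profile of index $1$ is realized by no warping process, and every number in $(0,2)$ is the index of the variance of some warping process with mean $\varphi$.
\end{enumerate}
\end{theorem}

Two comments are in order. First, nothing is assumed about the regularity of $v$, and the moments are matched exactly at every point. Second, (ii) and (iii) show that half of any attainable variance function is attained with negatively correlated increments, however the original increments were correlated.

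The next result computes the index by one-dimensional integrals. We write $Y\lecx Y'$ if $\E[f(Y)]\le\E[f(Y')]$ for all convex $f$.

\begin{proposition}\label{prop:index}
For $c\in(0,\infty)$, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\kappa(\varphi,v)\le c$;
\item[(b)] $V$ is Lipschitz and $U+V'(U)/c\lecx U$;
\item[(c)] $V$ is Lipschitz and, for every $t\in[0,1]$,
\begin{equation}\label{eq:star}
\int_0^t\bigl(V'(s)-c(t-s)\bigr)_+\dd s+\int_t^1\bigl(-V'(s)-c(s-t)\bigr)_+\dd s\le V(t).
\end{equation}
\end{enumerate}
\end{proposition}

Inequality \eqref{eq:star} says that a steep rise of the variance shortly before $t$, or a steep fall shortly after $t$, forces the variance at $t$ to be large. By Theorem~\ref{thm:main}, this is the only obstruction to (C2).

\begin{corollary}\label{cor:shape}
The pair $(\varphi,v/(1+\theta))$ is realized by a warping process for some $\theta>0$ if and only if $V$ is Lipschitz and satisfies \eqref{eq:star} for some $c>0$. In that case, every $\theta>0$ with $1+\theta>\kappa(\varphi,v)$ is possible, and no $\theta>0$ with $1+\theta<\kappa(\varphi,v)/2$ is possible.
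\end{corollary}

On a grid, the sufficient condition is met by a finite procedure.

\begin{proposition}\label{prop:algo}
Step 1 of the Pivotal Algorithm always has a solution. The output is a warping process with $\E[w_n(t)]=\varphi(t)$ for all $t$ and $\Var[w_n(t_i)]=v(t_i)$ for all $i$. Moreover,
\[
\sup_{t\in[0,1]}\bigl|\Var[w_n(t)]-v(t)\bigr|\le\tfrac34\max_ip_i.
\]
\end{proposition}

We now turn to the regularity of the paths, which matters for registration methods that differentiate the warping functions.

\begin{theorem}\label{thm:reg}
Suppose that a random distribution function realizes $(\varphi,v)$, and let $\lambda\in(0,1)$.
\begin{enumerate}
\item[(i)] The quantile construction returns a warping process that realizes $(\varphi,\lambda v)$. Its paths are absolutely continuous if $\varphi$ is.
\item[(ii)] Let $r\in\{1,2,\dots,\infty\}$. Suppose that, on $(0,1)$, the functions $\varphi$ and $v$ are of class $C^r$, with $\varphi'>0$ and $v>0$. Then $(\varphi,\lambda v)$ is realized by a warping process whose paths are $C^r$ diffeomorphisms of $(0,1)$.
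\end{enumerate}
\end{theorem}

All these classes of paths thus share the same critical level
\[
\lambda^*(\varphi,v)=\sup\{\lambda\ge0\mid(\varphi,\lambda v)\text{ is realized by a random distribution function}\},
\]
and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:level}
\frac1{\kappa(\varphi,v)}\le\lambda^*(\varphi,v)\le\frac2{\kappa(\varphi,v)}.
\end{equation}
Both bounds are attained, so $\lambda^*$ is not a function of the index. It is determined by the following criterion, applied to $\lambda v$. For affine functions $\ell=(\ell_1,\dots,\ell_n)$, let
\[
\mathfrak m(\ell)=\min_S\int_0^1\min_{i\in S}\ell_i(y)\dd y,
\]
where $S$ ranges over the nonempty subsets of $\llbracket1,n\rrbracket$ along which the slopes of the $\ell_i$ are strictly decreasing.

\begin{theorem}\label{thm:exact}
The pair $(\varphi,v)$ is realized by a random distribution function if and only if, for every grid and all affine functions $\ell_1,\dots,\ell_n$,
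\begin{equation}\label{eq:exact}
\sum_{i=1}^np_i\,\ell_i\Bigl(\frac{\varphi(t_{i-1})+\varphi(t_i)}2+\frac{d_i}{2p_i}\Bigr)\ge\mathfrak m(\ell).
\end{equation}
For a fixed grid, these inequalities are necessary and sufficient for matching both moments at the points of the grid. The number $\mathfrak m(\ell)$ can be computed in $O(n^3)$ arithmetic operations.
\end{theorem}

The duality behind this statement is standard, and is the one used in \cite{EL}. What is specific here is the form of $\mathfrak m(\ell)$ and its fast evaluation. By the equivalence of optimization and separation \cite[Chapter~4]{GLS}, attainability on a grid can be tested to any prescribed accuracy in polynomial time.

One might hope for simpler criteria, based on a few points at a time or on the positivity of second moments. Both fail.

\begin{proposition}\label{prop:fail}
(i) For all $N\ge1$ and $C\ge1$, there is a profile $V$ with the following two properties. At any $N$ points, it agrees with the variance of some warping process with mean $\id$. No random distribution function realizes $(\id,V/C)$.

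(ii) There is a bounded continuous process $Z$, with $Z(0)=0$, $Z(1)=1$ and mean in $\Gamma$, such that $\E\bigl[Z[A]\,Z[A']\bigr]\ge0$ for all elementary sets $A,A'$, and such that no random distribution function has the same mean and variance as $Z$.
\end{proposition}

The example in (ii) lives on five cells, the first size at which a nonnegative positive semidefinite matrix can fail to be completely positive \cite{diananda}. It contrasts with the variances of the individual increments, for which such positivity conditions are sufficient \cite{BDDK}.

We end with higher moments. For $k\ge2$, let $M_k=\max(T_1,\dots,T_k)$ and
\[
I_k(A)=\P(T_1\in A,\ M_k\notin A).
\]
Let $\kappa_k(\varphi,v)$ be the smallest $c\in[0,\infty)$ such that $v[A]\le c\,I_k(A)$ for all elementary sets, or $\infty$ if there is none. Note that $I_2=I$ and $\kappa_2=\kappa$.

\begin{theorem}\label{thm:k}
Let $k\ge2$ be an integer, let $\varphi\in\Gamma$ and let $v$ be a profile. A random distribution function $w$ such that
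\[
\E[w(t)]=\varphi(t)\quad\text{and}\quad\E[w(t)^k]=\varphi(t)^k+v(t)\qquad\text{for all }t\in[0,1]
\]
exists if $\kappa_k(\varphi,v)\le1$, and only if $\kappa_k(\varphi,v)\le k$. Both constants are optimal.
\end{theorem}

\section{Examples and application to copulas}\label{sec:ex}

\subsection{Examples}

\paragraph{Concave profiles.} For this class the lower bound in \eqref{eq:level} is an equality, and the one-point bound is the only constraint on the level.

\begin{proposition}\label{prop:concave}
If $V$ is concave, then
\[
\kappa(\varphi,v)=\frac1{\lambda^*(\varphi,v)}=\sup_{0<u<1}\frac{V(u)}{u(1-u)}.
\]
\end{proposition}

In particular, the limiting variance $\varphi(1-\varphi)/(1+\theta)$ found in \cite{LCD} has index $1/(1+\theta)$. It corresponds to constant duel probabilities.

\paragraph{Smooth profiles.} Suppose that $V\ge0$ is Lipschitz and that $V(u)+Lu^2/2$ is convex for some $L>0$. We show in Appendix~\ref{app:index} that $\kappa\le L$. Hence every nonnegative profile $V$ with a Lipschitz derivative is a possible shape, even if it is multimodal or vanishes at interior landmarks. For $V(u)=u^a(1-u)^b$ with $a,b\ge1$, we have $V''\ge-2ab$, so that $\kappa\le2ab$. If $a$ or $b$ lies in $(0,1)$, then $V$ is not Lipschitz and no positive multiple of it is attainable.

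\paragraph{An impossible $C^1$ profile.} If $V(s)=V(s')=0$ and $s<t<s'$, the set $(s,t]\cup(s',1]$ gives $V(t)\le\kappa\,(t-s)(s'-t)$. Consider $V(u)=u^a(1-u)\sin^2(1/u)$ with $a>0$. Consecutive zeros near $u$ are at a distance of order $u^2$, so $\kappa=\infty$ for $a<4$. For $a\ge4$, the derivative is Lipschitz and $\kappa<\infty$. For $a=3$, the profile is of class $C^1$ and lies below $u(1-u)$, yet no positive multiple of it is attainable.

\paragraph{Recommendations.} On a grid, Step 1 of the Pivotal Algorithm only needs $v[A]\le c\,I(A)$ for unions of cells. By the proof of Proposition~\ref{prop:index}, it is enough to sort the cells according to
\[
\frac{\varphi(t_{i-1})+\varphi(t_i)}2+\frac{d_i}{c\,p_i}
\]
and to test the upper level sets. If the test succeeds for some $c<1$, the algorithm applies. If it fails for $c=2$, no method can reach the target. The remaining cases call for Theorem~\ref{thm:exact}. Note also that the empirical mean $\hat\varphi$ and the uncorrected empirical variance $\hat v$ of $m$ warping functions are realized by their empirical law, so that $\kappa(\hat\varphi,\hat v)\le2$. For $m\ge3$, the algorithm therefore always applies to $\hat v/m$, the estimated variance of the sample mean.

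\subsection{Application to diagonal sections of copulas}

For a bivariate copula $C$, the diagonal section of the Markov product $C^{\mathsf T}*C$ is
\[
\delta_C(t)=\int_0^1\bigl(\partial_1C(x,t)\bigr)^2\dd x,
\]
and Chatterjee's rank correlation equals $6\int_0^1\delta_C-2$, see \cite{fuchs,DKS}. If $(X,Y)$ has distribution function $C$, then $w=\P(Y\le\cdot\mid X)$ is a random distribution function with mean $\id$, and $\delta_C=\E[w^2]$. Conversely, every random distribution function with mean $\id$ arises in law in this way: write it as a measurable function of a uniform variable $X$ and draw $Y$ from it. Theorem~\ref{thm:main} and Proposition~\ref{prop:index}, applied to $V(t)=\delta(t)-t^2$, give the following.

\begin{corollary}
Let $\mathcal B$ be the set of Lipschitz functions $\delta$ on $[0,1]$ with $\delta(0)=0$ and $\delta'(U)\lecx2U$. Then
\[
\Bigl\{t\mapsto\tfrac12\delta(t)+\tfrac12t^2\Bigm|\delta\in\mathcal B\Bigr\}\subset\{\delta_C\mid C\text{ is a copula}\}\subset\mathcal B.
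\]
The first set cannot be dilated about $t\mapsto t^2$, and the last set cannot be contracted about it, without losing the corresponding inclusion.
\end{corollary}

In the same way, $\E[w^k]$ is the distribution function of the maximum of $k$ conditionally independent variables with common distribution function $w$. Theorem~\ref{thm:k} thus describes the diagonal sections of $k$-variate infinitely extendible copulas \cite{mai}, up to a sharp factor $k$.

\section{Conclusion and perspectives}\label{sec:concl}

The possible shapes of the variance of a warping process are exactly the profiles with a finite cut index. The index gives the largest attainable level within a sharp factor two, and Theorem~\ref{thm:exact} gives this level exactly.

Some questions remain open. We do not decide when the critical level $\lambda^*$ is itself attained with continuous paths. Theorem~\ref{thm:k} is proved for random distribution functions, and its analogue for continuous paths requires another regularization when $k\ge3$. Finally, the quantile construction is driven by one uniform variable, so its paths do not cross. It would be useful to know how much freedom is left for the correlations of a continuous warping process once its mean and variance are fixed.

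\appendix

\section{Auxiliary lemmas}\label{app:aux}

We use the following theorem of Gale \cite{gale}. Let $u_{ij}\ge0$ be capacities on the arcs of a finite directed graph, and let $z_i$ be real numbers with zero sum, indexed by the vertices. There is a flow $0\le f_{ij}\le u_{ij}$ with net outflow $z_i$ at each vertex $i$ if and only if $\sum_{i\in J}z_i\le\sum_{i\in J,\,j\notin J}u_{ij}$ for every set $J$ of vertices.

We also use two identities. If $A$ is the union of the cells indexed by $J$, then
\begin{equation}\label{eq:cut}
v[A]=\sum_{i\in J}d_i,\qquad I(A)=\sum_{i\in J,\ j\notin J,\ i<j}p_ip_j.
\end{equation}
If $X$ is a random probability vector, then, since its coordinates sum to $1$,
\begin{equation}\label{eq:varsum}
\Var[X_1+\dots+X_m]=-\sum_{i\le m<j}\Cov[X_i,X_j].
\end{equation}

\begin{lem}\label{lem:duel}
Let $c\in(0,\infty)$ with $\kappa(\varphi,v)\le c$, and fix a grid. Then \eqref{eq:flow} has a solution with $\gamma_{ij}\in[0,1]$. The vector $X$ of Step 2 satisfies
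\[
\E[X_i]=p_i,\qquad\Cov[X_i,X_j]=-\gamma_{ij}p_ip_j\quad(i<j),\qquad\Var[X_1+\dots+X_m]=\frac{v(t_m)}c.
\]
\end{lem}

\begin{proof}
Give the arc $i\to j$, for $i<j$, the capacity $p_ip_j$, and take $z_i=d_i/c$. Gale's condition holds by \eqref{eq:cut}, which proves the first claim.

Let $(e_i)$ be the canonical basis. A duel between $i$ and $j$ maps $x$ to $x'=x+\zeta(e_i-e_j)$, where $\zeta=x_j$ with probability $x_i/(x_i+x_j)$ and $\zeta=-x_i$ otherwise. Thus $\E[\zeta]=0$, $\E[\zeta^2]=x_ix_j$, and
\[
\E[x']=x,\qquad\E[x'x'^{\mathsf T}]=xx^{\mathsf T}+x_ix_j(e_i-e_j)(e_i-e_j)^{\mathsf T}.
\]
The mean is therefore constant during Step 2. The expected product of coordinates $i$ and $j$ changes only when the pair $(i,j)$ is visited, and it is then multiplied by $1-\gamma_{ij}$. This gives the covariances. Summing \eqref{eq:flow} over $i\le m$ gives $\sum_{i\le m<j}\gamma_{ij}p_ip_j=v(t_m)/c$, and \eqref{eq:varsum} concludes.
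\end{proof}

\begin{lem}\label{lem:limit}
Let $k\ge2$ and $\mu:[0,1]\to\R$ with $\mu(0)=0$. Suppose that for every grid there is a random probability vector $X$ with $\E[X]=p$ and $\E[(X_1+\dots+X_i)^k]=\mu(t_i)$ for all $i$. Then there is a random distribution function $w$ with $\E[w]=\varphi$ and $\E[w^k]=\mu$ on $[0,1]$. If the coordinates of each $X$ have nonpositive covariances, then $w$ can be taken with negatively correlated increments.
\end{lem}

\begin{proof}
A grid containing $s<t$ shows that $0\le\mu(t)-\mu(s)\le k(\varphi(t)-\varphi(s))$. So $\mu$ is continuous.

For the dyadic grid of order $j$, let $w_j$ be the distribution function of the measure with mass $X_i$ at $t_i$. The space of probability measures on $[0,1]$ is compact and metrizable for weak convergence. By the theorems of Prokhorov and Skorokhod, we may assume that, along a subsequence, $w_j$ converges weakly to some $w$, almost surely. Since $\E[w_j(t)]=\varphi(t)$ eventually for each dyadic $t$, the mean measures converge weakly to the measure $\mathrm d\varphi$. Hence $\E[w]=\varphi$.

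As $\mathrm d\varphi$ has no atom, a fixed $t$ is almost surely not an atom of $\mathrm dw$. So $w_j(t)\to w(t)$ almost surely. By bounded convergence, $\E[w(t)^k]=\mu(t)$ at dyadic points, and covariances of increments with dyadic endpoints pass to the limit. Since $\E|w(t)-w(s)|=|\varphi(t)-\varphi(s)|$, all these moments are continuous in the points involved, and both conclusions extend to arbitrary points.
\end{proof}

\begin{lem}\label{lem:nec}
If a random distribution function satisfies $\E[w]=\varphi$ and $\E[w^k]=\varphi^k+v$, then $\kappa_k(\varphi,v)\le k$.
\end{lem}

\begin{proof}
Given $w$, draw $k$ independent points with distribution function $w$. Their maximum has distribution function $\varphi^k+v$. If it lies in an elementary set $A$, then at least one of the points does. By Jensen's inequality,
\[
\P(M_k\in A)+v[A]\le1-\E\bigl[(1-w[A])^k\bigr]\le1-(1-\varphi[A])^k=\P(T_l\in A\text{ for some }l\le k).
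\]
Therefore $v[A]\le\P(T_l\in A\text{ for some }l\le k,\ M_k\notin A)\le k\,I_k(A)$.
\end{proof}

\begin{lem}\label{lem:quantile}
Let $R$ be a process with $R(0)=0$, $R(1)=1$, $\E[R(t)]=t$ and $R(t)-R(s)\ge\rho\,(t-s)$ almost surely for $s<t$, where $\rho>0$. Suppose that the support of the law of each $R(t)$ is an interval, possibly reduced to a point. Let $Q(t,\cdot)$ be the quantile function of $R(t)$. Then $Q(\cdot,u)\in\Gamma$ for every $u\in(0,1)$, and $Q(t,U)$ has the law of $R(t)$.
\end{lem}

\begin{proof}
Quantiles preserve almost sure inequalities, so $Q(t,u)-Q(s,u)\ge\rho\,(t-s)$, $Q(0,u)=0$ and $Q(1,u)=1$. Since $\E|R(t)-R(s)|=|t-s|$, the law of $R(s)$ converges weakly to that of $R(t)$ as $s\to t$. Hence $Q(s,u)\to Q(t,u)$ at each continuity point $u$ of $Q(t,\cdot)$. The support being an interval, every $u\in(0,1)$ is such a point. The last claim is the quantile transform.
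\end{proof}

\section{Proofs of Propositions \ref{prop:index}, \ref{prop:algo} and \ref{prop:concave}}\label{app:index}

\subsection{Proof of Proposition \ref{prop:index}}

We may take $\varphi=\id$. If (a) holds, the sets $(s,t]$ and $(0,s]\cup(t,1]$ give
\[
-c\,s\,(t-s)\le V(t)-V(s)\le c\,(t-s)(1-t).
\]
So $V$ is $c$-Lipschitz, and we may assume that $V$ is Lipschitz throughout. Let $g(s)=s+V'(s)/c$, so that $\int_0^1g=1/2$. We have
\[
I(A)=\P(T_1\in A,\,T_1<T_2)-\P(T_1\in A,\,T_2\in A,\,T_1<T_2)=\int_A(1-s)\dd s-\frac{|A|^2}2.
\]
Thus (a) is equivalent to
\begin{equation}\label{eq:maj}
\int_Ag\le|A|-\frac{|A|^2}2
\end{equation}
for all elementary sets and, by approximation, for all Borel sets. For $x\in[0,1]$, we have $x-x^2/2=\min_{t\in[0,1]}\{tx+(1-t)^2/2\}$. For fixed $t$, the integral $\int_A(g-t)$ is largest for $A=\{g>t\}$. Hence (a) is equivalent to
\begin{equation}\label{eq:stop}
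\int_0^1(g(s)-t)_+\dd s\le\frac{(1-t)^2}2=\E[(U-t)_+]\qquad\text{for all }t\in[0,1].
\end{equation}
The cases $t=0$ and $t=1$ force $0\le g\le1$ almost everywhere. Since the means agree, \eqref{eq:stop} is the usual stop-loss characterization of $g(U)\lecx U$, which is (b). Finally,
\[
\int_0^1(g-t)_+=\int_0^t(g-t)_++\int_t^1(t-g)_++\int_t^1(g-t),\qquad\int_t^1(g-t)=\frac{(1-t)^2}2-\frac{V(t)}c,
\]
so \eqref{eq:stop} is equivalent to \eqref{eq:star}.\qed

\medskip
For the smooth profiles of Section~\ref{sec:ex}, take $c=L$. Then $g$ is nondecreasing, so $\int_Ag\le\int_{1-|A|}^1g=|A|-|A|^2/2-V(1-|A|)/L$. Since $V\ge0$, inequality \eqref{eq:maj} holds.

\subsection{Proof of Proposition \ref{prop:algo}}

The $Y_i$ are positive and sum to $1$, so $w_n\in\Gamma$. Lemma~\ref{lem:duel} gives the existence of the $\gamma_{ij}$, the mean, and the variance at the points of the grid. For $t\in[t_{i-1},t_i]$, let $\alpha=(\varphi(t)-\varphi(t_{i-1}))/p_i$. Then $w_n(t)=(1-\alpha)w_n(t_{i-1})+\alpha w_n(t_i)$, and
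\[
\Var[w_n(t)]=(1-\alpha)v(t_{i-1})+\alpha v(t_i)-\alpha(1-\alpha)\Var[Y_i].
\]
We have $\Var[Y_i]\le\E[Y_i]=p_i$. Since $V$ is $1$-Lipschitz, the sum of the first two terms differs from $v(t)$ by at most $2\alpha(1-\alpha)p_i$. The total error is at most $3\alpha(1-\alpha)p_i\le3p_i/4$.\qed

\subsection{Proof of Proposition \ref{prop:concave}}

Take $\varphi=\id$ and let $c$ be the supremum in the statement. The sets $(0,u]$ give $\kappa\ge c$, and $w^2\le w$ gives $\lambda^*\le1/c$. By \eqref{eq:level}, whose proof does not use the present proposition, it remains to show that $\kappa\le c$. The cases $c=0$ and $c=\infty$ are trivial, and by homogeneity we may assume $c=1$. Then $V$ is Lipschitz and $V'$ is nonincreasing.

Let $A$ be elementary, let $a(u)=|A\cap[0,u]|$, and let $\hat a$ be the least concave majorant of $a$. It is piecewise affine, with knots $0=s_0<\dots<s_q=1$ at which $\hat a=a$. Let $L_j=s_j-s_{j-1}$ and let $\eta_j$ be the slope on the $j$th piece. The $\eta_j$ decrease, they lie in $[0,1]$, and $|A\cap(s_{j-1},s_j]|=\eta_jL_j$. Integration by parts gives $\int_0^1(\hat a-a)'V'=\int_{(0,1)}(\hat a-a)\dd(-V')\ge0$. Hence
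\begin{align*}
V[A]\le\int_0^1\hat a'V'&=\sum_{j<q}(\eta_j-\eta_{j+1})V(s_j)\le\sum_{j<q}(\eta_j-\eta_{j+1})s_j(1-s_j)\\
&=\sum_{i<j}L_iL_j(\eta_i-\eta_j)\le\sum_{i<j}L_i\eta_i\,L_j(1-\eta_j)\le I(A).
\end{align*}
Thus $\kappa\le1$.\qed

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

It is enough to treat $\varphi=\id$ and to compose the resulting paths with $\varphi$. Indeed, the composition of two increasing absolutely continuous functions is absolutely continuous, and under the assumptions of (ii) the function $V$ is positive and of class $C^r$ on $(0,1)$. Let $w$ realize $(\id,V)$.

\subsection{Proof of Theorem \ref{thm:reg}(i)}

\textit{Step 1: moments and continuity.} As $\tau$ ranges over $\R$, the moment $\E[\Lambda^2]$ ranges over $(0,b^2)$, so $\tau$ exists. Let $D_t=w(t)-t$. The process $R(t)=t+\Lambda D_t$ has mean $t$ and variance $\lambda V(t)$, and $R(t)-R(s)\ge(1-b)(t-s)$ for $s<t$. The support of $\Lambda D_t$ is the set of products of a point of $[0,b]$ and a point of the support of $D_t$. This is an interval containing $0$. By Lemma~\ref{lem:quantile}, $Q(\cdot,U)$ is a warping process that realizes $(\id,\lambda V)$.

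\medskip\noindent
\textit{Step 2: absolute continuity.} Fix $u\in(0,1)$ and let $q(t)=Q(t,u)-t$, the unique $u$-quantile of $\Lambda D_t$. Let $h_->0$ and $h_+$ be the minimum and the maximum of $h$ on $[0,b]$. For $x>0$, set $G(t,x)=\P(\Lambda D_t>x)$.

The continuous function $z\mapsto\P(\Lambda z>x)$ vanishes for $z\le x/b$. For $z>x/b$, its derivative is $h(x/z)x/z^2\le h_+/x$. Since $\E|D_t-D_s|\le2|t-s|$, we get
\begin{equation}\label{eq:lipt}
|G(t,x)-G(s,x)|\le\frac{2h_+}x|t-s|.
\end{equation}
On $(0,\infty)$, the law of $\Lambda D_t$ has a density. Since $D_t\le1$, this density satisfies
\begin{equation}\label{eq:dens}
\E\Bigl[\frac{h(x/D_t)}{D_t}\mathbf 1_{\{D_t\ge x/b\}}\Bigr]\ge h_-\P(D_t\ge x/b)\ge h_-G(t,x).
\end{equation}
Let $s,t$ be such that $0<q(s)\le q(t)$. Then $G(s,q(s))=G(t,q(t))=1-u$, and $G(t,x)\ge1-u$ for $0<x\le q(t)$. By \eqref{eq:dens} and \eqref{eq:lipt},
\begin{align*}
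h_-(1-u)\bigl(q(t)-q(s)\bigr)&\le G(t,q(s))-G(t,q(t))\\
&=G(t,q(s))-G(s,q(s))\le\frac{2h_+}{q(s)}|t-s|.
\end{align*}
So $q$ is locally Lipschitz on the open set $\{q>0\}$. The same argument, applied to $-D$ and $1-u$, covers $\{q<0\}$. On $\{q=0\}$, the function $Q(\cdot,u)$ is the identity. Hence $Q(\cdot,u)$ maps null sets to null sets. Being continuous and increasing, it is absolutely continuous by the Banach--Zarecki theorem.\qed

\subsection{Proof of Theorem \ref{thm:reg}(ii)}

Fix $\mu\in(\lambda,1)$, and take $b$ and $\Lambda$ as in Section~\ref{sec:quantile}, with $\mu$ in place of $\lambda$. Let $f$ be an even $C^\infty$ probability density on $\R$ that is positive on $(-1,1)$ and zero elsewhere. Denote its distribution function by $\Phi$ and its variance by $\sigma^2$. Let $\xi,\xi'$ have density $f$, with $w,\Lambda,\xi,\xi'$ independent. Let $\eta$ be a positive $C^\infty$ function on $(0,1)$, to be chosen in Step 2, such that
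\begin{equation}\label{eq:eta}
\eta(t)\le\tfrac12\min(t,1-t),\qquad|\eta'(t)|\le\tfrac12(1-b).
\end{equation}
Set $\eta(0)=\eta(1)=0$ and
\[
R(t)=t+\Lambda\bigl(w(t+\eta(t)\xi)-t\bigr)+\eta(t)\xi'.
\]

\noindent\textit{Step 1: smooth quantiles.} We have $\E[R(t)]=t$, $R(0)=0$ and $R(1)=1$. By \eqref{eq:eta}, the map $t\mapsto t+\eta(t)\xi$ is increasing, and $R(t)-R(s)\ge\frac12(1-b)(t-s)$ for $s<t$.

Let $t\in(0,1)$. As before, the support of $R(t)-\eta(t)\xi'$ is an interval $[\alpha,\beta]$. So $R(t)$ has a density that is positive exactly on $(\alpha-\eta(t),\beta+\eta(t))$, and Lemma~\ref{lem:quantile} applies. The distribution function of $R(t)$ is
\[
F(t,y)=\E\int_0^1\Phi\Bigl(\frac{y-t-\Lambda(w(s)-t)}{\eta(t)}\Bigr)\,\frac1{\eta(t)}f\Bigl(\frac{s-t}{\eta(t)}\Bigr)\dd s.
\]
It is $C^\infty$ on $(0,1)\times\R$, by differentiation under the integral. We have $F(t,Q(t,u))=u$ and $\partial_yF(t,Q(t,u))>0$. By the implicit function theorem, $Q(\cdot,u)$ is $C^\infty$ on $(0,1)$.

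\medskip\noindent
\textit{Step 2: the error in the variance.} We have $\Var[R(t)]=\mu V(t)+e(t)$, where
\begin{align*}
e(t)&=\mu\,\E\bigl[V(t+\eta(t)\xi)-V(t)\bigr]+(1+\mu)\sigma^2\eta(t)^2,\\
e'(t)&=\mu\,\E\bigl[(1+\eta'(t)\xi)V'(t+\eta(t)\xi)-V'(t)\bigr]+2(1+\mu)\sigma^2\eta(t)\eta'(t).
\end{align*}
The function $e$ is of class $C^r$ on $(0,1)$. Let $\varepsilon>0$, and cover $(0,1)$ by a locally finite family of compact intervals $K_j\subset(0,1)$. On a neighbourhood of $K_j$, the function $V$ is bounded away from $0$ and $V'$ is uniformly continuous. So there is $\varepsilon_j>0$ such that $\eta+|\eta'|\le\varepsilon_j$ on $K_j$ implies, on $K_j$, both \eqref{eq:eta} and
\begin{equation}\label{eq:small}
|e/V|\le\varepsilon,\qquad|(e/V)'|\le\varepsilon.
\end{equation}
Let $(\psi_l)$ be a locally finite smooth partition of unity on $(0,1)$ with compact supports. Each $K_j$ meets finitely many supports, and each support meets finitely many $K_j$. Hence $\eta=\sum_lc_l\psi_l$ satisfies all these requirements if the $c_l>0$ are small enough.

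\medskip\noindent
\textit{Step 3: exact correction.} Let $\chi=\bigl(\lambda/(\mu+e/V)\bigr)^{1/2}$. Since $\lambda<\mu$, we can choose $\varepsilon$ in \eqref{eq:small} so small that $\chi$ is well defined and of class $C^r$, with $\sup_{(0,1)}(\chi+|\chi'|)<1$. For $t\in(0,1)$, set
\[
W(t)=t+\chi(t)\bigl(Q(t,U)-t\bigr).
\]
This process has mean $t$ and variance $\chi^2(\mu V+e)=\lambda V$. Its paths are of class $C^r$, with limits $0$ and $1$ at the endpoints. Since $\partial_tQ\ge0$ and $|Q-t|\le1$,
\[
W'=1-\chi+\chi\,\partial_tQ+\chi'\,(Q-t)\ge1-\chi-|\chi'|>0.
\]
So $W$ has the required properties.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textit{Statement (ii).} This is Lemma~\ref{lem:nec} with $k=2$.

\medskip\noindent
\textit{Statement (iii).} If $\kappa\le1$, apply Lemma~\ref{lem:duel} with $c=1$ on every grid, and then Lemma~\ref{lem:limit} with $k=2$ and $\mu=\varphi^2+v$.

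Conversely, let $w$ realize $(\varphi,v)$ with negatively correlated increments, and let $A$ be elementary. Choose a grid for which $A$ is the union of the cells indexed by some set $J$, and let $X_i$ be the increments of $w$ over the cells. For $i<j$, the number $f_{ij}=-\Cov[X_i,X_j]=p_ip_j-\E[X_iX_j]$ lies in $[0,p_ip_j]$. By \eqref{eq:varsum}, $d_i=\sum_{j>i}f_{ij}-\sum_{j<i}f_{ji}$. Summing over $i\in J$ and using \eqref{eq:cut},
\[
v[A]\le\sum_{i\in J,\ j\notin J,\ i<j}f_{ij}\le I(A).
\]

\noindent
\textit{Statement (i).} Choose $\lambda\in(\kappa,1)$. By (iii), a random distribution function realizes $(\varphi,v/\lambda)$. Theorem~\ref{thm:reg}(i) then gives a warping process that realizes $(\varphi,v)$.

\medskip\noindent
\textit{Statement (iv).} We may take $\varphi=\id$. For $V(t)=t(1-t)$,
\[
V[A]=\P(T_1\in A)-\P(M_2\in A)\le I(A),
\]
with equality for $A=(0,t]$. So the index is $1$. A process with values in $[0,1]$ that realizes $(\id,V)$ has $\E[w(t)(1-w(t))]=0$, and hence $w(1/2)\in\{0,1\}$. It is not a warping process.

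Next, let $w_0$ be equal to $t\mapsto\min(2t,1)$ or to $t\mapsto(2t-1)_+$, with probability $1/2$ each. It has mean $\id$ and variance $V(t)=\min(t,1-t)^2$. For $A=(\frac14,\frac12]\cup(\frac34,1]$, we find $V[A]=\frac18$ and $I(A)=\frac1{16}$. With (ii), this shows that the index is $2$. For $\lambda\in(0,1)$, the process $(1-\sqrt\lambda)\,\id+\sqrt\lambda\,w_0$ is a warping process whose variance has index $2\lambda$.\qed

\section{Proofs of Theorem \ref{thm:exact} and Proposition \ref{prop:fail}}\label{app:exact}

\subsection{Proof of Theorem \ref{thm:exact}}

By Lemma~\ref{lem:limit}, it is enough to work on a fixed grid. Let $\Sigma$ be the set of vectors $0=x_0\le x_1\le\dots\le x_n=1$, and let $g_i$ be the argument of $\ell_i$ in \eqref{eq:exact}. A random element of $\Sigma$ has the prescribed means and variances if and only if
\[
\E[x_i-x_{i-1}]=p_i,\qquad\tfrac12\E[x_i^2-x_{i-1}^2]=p_ig_i,\qquad i\in\llbracket1,n\rrbracket.
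\]
The possible values of these $2n$ expectations form the convex hull of a compact set. By separation, the prescribed values belong to it if and only if, for all affine $\ell_1,\dots,\ell_n$,
\[
\sum_ip_i\ell_i(g_i)\ge\min_{x\in\Sigma}\mathcal L(x),\qquad\text{where }\mathcal L(x)=\sum_i\int_{x_{i-1}}^{x_i}\ell_i(y)\dd y.
\]
We claim that $\min\mathcal L=\mathfrak m(\ell)$. If the slopes decrease strictly along $S$, the index that achieves $\min_{i\in S}\ell_i(y)$ can be chosen nondecreasing in $y$. So $\int_0^1\min_{i\in S}\ell_i$ is a value of $\mathcal L$, and $\min\mathcal L\le\mathfrak m(\ell)$.

Conversely, choose a minimizer $x$ for which $S=\{i\mid x_{i-1}<x_i\}$ has the fewest elements. Let $i<j$ be consecutive in $S$, so that $x_i=\dots=x_{j-1}$. As this common value $y$ moves in $[x_{i-1},x_j]$, the derivative of $\mathcal L$ is $\ell_i(y)-\ell_j(y)$. If the slope of $\ell_i$ were at most that of $\ell_j$, then $\mathcal L$ would be concave in $y$, and an endpoint would give a minimizer with a smaller set $S$. So the slopes decrease strictly along $S$, and $\mathcal L(x)\ge\int_0^1\min_{i\in S}\ell_i\ge\mathfrak m(\ell)$. This proves the claim.

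At this minimizer the derivative above vanishes, so $x_i$ is the point $y_{ij}$ where $\ell_i$ and $\ell_j$ cross. Consider the acyclic graph whose vertices are the pairs $i<j$ with strictly decreasing slopes and $y_{ij}\in(0,1)$. Draw an arc from $(i,j)$ to $(j,l)$ when $y_{ij}<y_{jl}$, with length $\int_{y_{ij}}^{y_{jl}}\ell_j$. Charge $\int_0^{y_{ij}}\ell_i$ for starting at $(i,j)$ and $\int_{y_{ij}}^1\ell_j$ for stopping there. The cost of each path is a value of $\mathcal L$, and the minimizer corresponds to a path unless $S$ is a singleton. Hence $\mathfrak m(\ell)$ is the smaller of $\min_i\int_0^1\ell_i$ and the least cost of a path. The graph has $O(n^3)$ arcs, which gives the stated complexity.\qed

\subsection{Proof of Proposition \ref{prop:fail}(i)}

Let $c=4C$ and $\varepsilon=1/(128c)$. Split $[3/8,5/8]$ into $m$ equal intervals. Let $z_j$ be the tent function supported on the $j$th interval, with slopes $1/8$ and $-1/8$. Its height is $1/(64m)$. For $J\subset\llbracket1,m\rrbracket$, set
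\[
V_J(s)=\varepsilon s(1-s)+\sum_{j\in J}z_j(s),\qquad g_J(s)=s+V_J'(s),\qquad H_J(t)=\frac{(1-t)^2}2-\int_0^1(g_J-t)_+.
\]
We show that $V=\frac12V_{\llbracket1,m\rrbracket}$ is suitable for large $m$.

Since $g_\emptyset(s)=(1-2\varepsilon)s+2\varepsilon\cdot\frac12$, convexity gives
\[
H_\emptyset(t)\ge2\varepsilon\bigl(\E[(U-t)_+]-(\tfrac12-t)_+\bigr)=\varepsilon\min(t,1-t)^2.
\]
On $[3/8,5/8]$, both $g_J$ and $g_\emptyset$ take values in $[1/4,3/4]$, and they have the same integral. Elsewhere they coincide. So $H_J=H_\emptyset\ge0$ outside $[1/4,3/4]$. On $[1/4,3/4]$, if $J$ has at most $N$ elements,
\[
H_J\ge\frac\varepsilon{16}-\int_0^1|g_J-g_\emptyset|\ge\frac\varepsilon{16}-\frac N{32m},
\]
which is nonnegative for large $m$. By \eqref{eq:stop}, $\kappa(\id,V_J)\le1$, and a warping process realizes $(\id,V_J/2)$ by Theorem~\ref{thm:main}(i). At any $N$ points, $V$ agrees with $V_J/2$ for such a set $J$.

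Suppose now that $(\id,V/C)$ is realized. Theorem~\ref{thm:main}(ii) gives $\kappa(\id,2V)\le c$. We apply \eqref{eq:star} to $2V$ at $t=1/2$. Since $\varepsilon s(1-s)$ is increasing on $[3/8,1/2]$,
\[
\int_{3/8}^{1/2}\Bigl(\sum_{j=1}^mz_j'(s)-c\bigl(\tfrac12-s\bigr)\Bigr)_+\dd s\le\frac\varepsilon4+\frac1{64m}.
\]
As $m\to\infty$, the left side tends to $\frac12\int_0^{1/8}(\frac18-cx)_+\dd x=1/(256c)$, and the right side tends to $1/(512c)$. This is a contradiction for large $m$.\qed

\subsection{Proof of Proposition \ref{prop:fail}(ii)}

Let $Y$ be uniform on the three vectors
\[
\tfrac1{15}(8,0,-1,0,8),\qquad\tfrac1{15}(0,5,1,0,9),\qquad\tfrac1{15}(9,0,1,5,0).
\]
Let $Z$ be the piecewise affine process with $Z(0)=0$ and increments $Y_i$ on the grid $t_i=i/5$. The mean $\E[Y]=(17,5,1,5,17)/45$ is positive, so $\E[Z]\in\Gamma$. The only products that can be negative are $Y_1Y_3$ and $Y_3Y_5$, and both have mean $(9-8)/675>0$. Hence $\E\bigl[Z[A]\,Z[A']\bigr]\ge0$ for all elementary sets. Take
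\[
\ell_1(y)=6y-4,\quad\ell_2(y)=21y-7,\quad\ell_3(y)=0,\quad\ell_4(y)=14-21y,\quad\ell_5(y)=2-6y.
\]
A set along which the slopes decrease contains at most one of $1,2$ and at most one of $4,5$. It is thus contained in $\{1,3,5\}$, $\{2,3,5\}$, $\{1,3,4\}$ or $\{2,3,4\}$. For these sets, $\int_0^1\min_{i\in S}\ell_i$ equals $-5/2$, $-5/2$, $-5/2$ and $-7/3$ respectively. So $\mathfrak m(\ell)=-5/2$.

For the mean and variance of $Z$, the left side of \eqref{eq:exact} equals $\E\sum_i\int_{Z(t_{i-1})}^{Z(t_i)}\ell_i$, with oriented integrals. Its value is
\[
\frac13\Bigl(-\frac{64}{25}-\frac{373}{150}-\frac{373}{150}\Bigr)=-\frac{113}{45}<-\frac52.
\]
Theorem~\ref{thm:exact} concludes.\qed

\section{Proof of Theorem \ref{thm:k}}\label{app:k}

Necessity is Lemma~\ref{lem:nec}.

\subsection{Sufficiency}

Assume that $\kappa_k(\varphi,v)\le1$. By Lemma~\ref{lem:limit}, it is enough to work on a fixed grid. A \emph{sample} from a random probability vector $X$ means $k$ indices in $\llbracket1,n\rrbracket$ that are independent with law $X$, conditionally on $X$. Its maximum is at most $i$ with probability $\E[(X_1+\dots+X_i)^k]$.

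\medskip\noindent
\textit{Step 1: separation.} Let $\mathcal Q\subset\R^n$ be the set of laws of the maximum of a sample, as $X$ ranges over the random probability vectors with mean $p$. It is convex and compact. Let $N=(N_1,\dots,N_k)$ be a sample from the constant vector $p$, with maximum $N^*$. We must show that the vector $q^\circ$ defined by $q_i^\circ=\P(N^*=i)+d_i$ belongs to $\mathcal Q$.

It suffices to find, for each $B\in\R^n$, some $q\in\mathcal Q$ with $\langle B,q\rangle\ge\langle B,q^\circ\rangle$. The coordinates of $q$ and of $q^\circ$ sum to $1$, so we may assume $B\ge0$. Applying the hypothesis to the union of the cells where $B_i>\beta$, we get
\[
\sum_iB_id_i=\int_0^\infty\sum_{i:B_i>\beta}d_i\dd\beta\le\int_0^\infty\P(B_{N_1}>\beta\ge B_{N^*})\dd\beta=\E\bigl[(B_{N_1}-B_{N^*})_+\bigr].
\]
Therefore
\begin{equation}\label{eq:target}
\langle B,q^\circ\rangle\le\E\bigl[\max(B_{N_1},B_{N^*})\bigr].
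\end{equation}

\noindent
\textit{Step 2: ordered duels.} Call $(i,j)$ an inversion if $i<j$ and $B_i>B_j$. Starting from $p$, hold a duel for every inversion, in nondecreasing order of $B_j$. The final vector $X$ has mean $p$. After a duel, one of the two coordinates is zero, and a zero coordinate almost surely stays zero. So $B$ is nondecreasing on the support of $X$. If $N'$ is a sample from $X$ and $q\in\mathcal Q$ is the law of its maximum, then
\begin{equation}\label{eq:final}
\langle B,q\rangle=\E\bigl[\max_lB_{N'_l}\bigr].
\end{equation}

\noindent
\textit{Step 3: coupling of the samples.} Let $\Theta_{ij}$ act on $k$-tuples of indices by replacing every entry that lies in $\{i,j\}$ by the first such entry. This map turns a sample from a vector $x$ into a tuple with the law of a sample from the outcome of the duel $(i,j)$ applied to $x$. Indeed, the positions of the entries in $\{i,j\}$ and the values of the other entries have the same joint law under $x$ and under either outcome of the duel. Given these data, in both experiments, the entries in $\{i,j\}$ are all equal to $i$ with probability $x_i/(x_i+x_j)$, and all equal to $j$ otherwise.

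By averaging over $x$ and by induction, the law of $N'$ is that of the image of $N$ under the maps $\Theta_{ij}$, applied in the order of Step 2. We take $N'$ to be this image.

\medskip\noindent
\textit{Step 4: comparison.} The first entry is never modified, so $N'_1=N_1$.

Let $m=N^*$. The maps create no new value, so no entry ever exceeds $m$. The inversions with $B_j<B_m$ are treated first. For such an inversion, $j\ne m$. If $i=m$, then $j>m$ does not occur in the tuple, and $\Theta_{ij}$ changes nothing. So the value $m$ is still present after these inversions. Each remaining inversion has $B_i>B_j\ge B_m$, and an entry that it modifies receives a value at which $B$ is at least $B_m$. Hence some entry of $N'$ satisfies $B_{N'_l}\ge B_m$.

We have shown that $\max_lB_{N'_l}\ge\max(B_{N_1},B_{N^*})$. By \eqref{eq:target} and \eqref{eq:final}, $\langle B,q\rangle\ge\langle B,q^\circ\rangle$, as required.

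\subsection{Optimality of the constants}

Take $\varphi=\id$. For $v(t)=t-t^k$, we have $v[A]=\P(T_1\in A)-\P(M_k\in A)\le I_k(A)$, with equality for $A=(0,t]$. So $\kappa_k=1$. Since $w^k\le w$, the profile $\lambda v$ is not attainable for any $\lambda>1$. The constant $1$ is therefore optimal.

Next, let $v=\E[w_0^k]-\id^k$, where $w_0$ is the two-valued process of Appendix~\ref{app:main}. Let $A=(\frac12-\varepsilon,\frac12]\cup(1-\varepsilon,1]$. Both paths of $w_0$ satisfy $(w_0^k)[A]=1-(1-2\varepsilon)^k$. Hence, as $\varepsilon\to0$,
\[
v[A]=2k\varepsilon-k\varepsilon(1+2^{1-k})+O(\varepsilon^2)=k\varepsilon(1-2^{1-k})+O(\varepsilon^2).
\]
The event $\{T_1\in A,\ M_k\notin A\}$ requires $T_1\in(\frac12-\varepsilon,\frac12]$ and $\max(T_2,\dots,T_k)>\frac12$. So $I_k(A)\le\varepsilon(1-2^{1-k})$, and $\kappa_k(\id,v)\ge k$. The constant $k$ is therefore optimal.\qed

\end{document}
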